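# A SHORT CONVERGENCE PROOF FOR A SELF-ADAPTIVE TRUST REGION METHOD FOR EXTENDED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Yu and Li for their self-adaptive trust region method. The proof bounds the predicted reduction from above by a multiple of the squared radius. This one estimate replaces the usual lemmas on Cauchy decrease, acceptance of small radii and the number of radius reductions. As in the original proof, the shifts applied to singular Jacobians are assumed to be bounded, and we show that this cannot be dropped. The Jacobian and its shift are kept fixed while the radius is reduced. Under these conditions the gradients of the merit function are square summable, so every accumulation point is stationary.

*Keywords:* extended linear complementarity, self-adaptive trust region method, Fischer–Burmeister function, global convergence

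*MSC 2020:* 65K05, 90C30, 90C33

## 1. Introduction

Given matrices $M,N$ and a polyhedron $\mathcal P$, the extended linear complementarity problem (XLCP) of Mangasarian and Pang [10] asks for vectors $x,y$ with

$$Mx-Ny\in\mathcal P,\quad x\geqslant0,\quad y\geqslant0,\quad \langle x,y\rangle=0. \tag{1}$$

Its theory was developed further by Gowda [7], and Solodov [14] studied its reformulation as an optimization problem.

We work in the setting of Yu and Li [16], where $M,N,A\in\mathbb R^{n\times n}$, $h\in\mathbb R^n$ and $\mathcal P=\{u\colon Au\geqslant h\}$. Let $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ be the Fischer–Burmeister function [6], and let $\varphi_+(a)=\max(-a,0)$. With a slack vector $z$ and $w=(x,y,z)\in\mathbb R^{3n}$, problem (1) becomes $\Phi(w)=0$, or equivalently $\Psi(w)=0$, where

$$\Phi(w)=\begin{pmatrix}(\varphi(x_i,y_i))_{i=1}^n\\ AMx-ANy-h-z\\ (\varphi_+(z_i))_{i=1}^n\end{pmatrix},\qquad \Psi(w)=\frac12\|\Phi(w)\|^2. \tag{2}$$

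Trust region methods for systems of this type were analyzed in [8], [9]. Building on adaptive radius rules such as those of [5], [17], Yu and Li start each iteration with a radius that is a multiple of $\|\Phi(w_k)\|$ and shrink it until a step is accepted. Their main result [16, Theorem 3.1] states that every accumulation point is a zero of $\Phi$ or a stationary point of $\Psi$. Their proof is by contradiction. It uses Powell's Cauchy decrease estimate [11] and a bound on the number of radius reductions along a subsequence [16, Lemma 3.2], for whose proof they refer to the techniques of [9], [17]. That lemma assumes that the shifts applied to singular Jacobians are bounded.

The shortest comparable analysis known to us is that of Curtis, Lubberts and Robinson [4], for smooth functions and radii proportional to the gradient norm. It avoids subsequences by showing that every accepted step lowers the objective by a fixed multiple of the squared gradient norm, and we take this aim from them. They reach it by the classical route [3]: quote the Cauchy estimate, show that radii below a threshold are accepted, bound the radius from below by induction, and insert that bound into the Cauchy estimate again. The recent general treatment of Rieussec and Bastin [13] rests on the same ingredients.

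The aim of this paper is to remove those intermediate steps. We begin with an *upper* bound on the predicted reduction $\mathrm{Pred}$ at radius $\Delta$, and obtain, for every trial that the algorithm makes,

$$\|\nabla\Psi(w_k)\|^2\leqslant 2K\,\mathrm{Pred}\leqslant K^2\Delta^2$$

with a fixed constant $K$. The right inequality holds at the first trial because the model is nonnegative, and at a later trial because its predecessor was rejected. It implies the left inequality after one evaluation of the model. Together they give both the termination of each iteration and global convergence. The tools are classical, namely the quadratic upper bound for a function with Lipschitz gradient and a test step along the negative gradient. Our contribution is the shorter argument.

Section 2 proves the facts about $\Psi$ that we need. Section 3 states the algorithm and proves the main theorem. The later sections are not used in that proof: Section 4 treats the local rate at a regular solution, Section 5 examines the assumptions on the shifts, and Section 6 concludes.

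## 2. Some preliminaries

We use the Euclidean norm and the matrix norm it induces. The generalized gradient of a locally Lipschitz function at $w$ is the convex hull of the limits of its gradients at points tending to $w$. It is bounded by any local Lipschitz constant, has a closed graph, and reduces to the gradient where the function is continuously differentiable [2, Chapter 2]. We write $\partial_C\Phi(w)$ for the set of matrices whose $j$th row belongs to the generalized gradient of the component $\Phi_j$ at $w$, for every $j$.

The following facts are known; see [1] for the Lipschitz property in a more general setting. We include a proof.

**Lemma 2.1.** *There are constants $B,L>0$ such that $\Psi$ has an $L$-Lipschitz gradient on $\mathbb R^{3n}$ and*

$$\|H\|\leqslant B,\qquad \nabla\Psi(w)=H^T\Phi(w)\qquad\text{for all } w \text{ and all } H\in\partial_C\Phi(w).$$

Proof. Each $\Phi_j$ is globally Lipschitz, which gives $B$.

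The function $\varphi^2$ is smooth away from the origin and positively homogeneous of degree two. Hence it is $C^1$ on $\mathbb R^2$, and its Hessian is constant along rays and so bounded on $\mathbb R^2\setminus\{0\}$. Integration along segments, split at the origin if necessary, shows that its gradient is Lipschitz. The derivative of $\varphi_+^2$ is $2\min(a,0)$, and the remaining terms of $\Psi$ are quadratic. This gives $L$.

Finally, the gradient of $\frac12\Phi_j^2$ at $w$ is $\Phi_j(w)$ times the $j$th row of $H$. Indeed, if $\Phi_j(w)\ne0$, then $\Phi_j$ is smooth near $w$. If $\Phi_j(w)=0$, then $w$ minimizes $\Phi_j^2$ and both vectors vanish. □

## 3. The algorithm and its global convergence

At an iterate $w_k$, with $H_k\in\partial_C\Phi(w_k)$ and $g_k=\nabla\Psi(w_k)$, the model is

$$Q_k(d)=\frac12\|\Phi(w_k)+H_kd\|^2=\Psi(w_k)+g_k^Td+\frac12\|H_kd\|^2. \tag{3}$$

(The model is printed with $H_k^T$ in [16], but Lemmas 2.4 and 3.1 there require the form (3).) The actual and predicted reductions are

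$$\mathrm{Ared}(d)=\Psi(w_k)-\Psi(w_k+d),\qquad \mathrm{Pred}(d)=\Psi(w_k)-Q_k(d).$$

Since $\nabla\Psi$ is $L$-Lipschitz,

$$\mathrm{Pred}(d)-\mathrm{Ared}(d)\leqslant\Psi(w_k+d)-\Psi(w_k)-g_k^Td\leqslant\frac L2\|d\|^2. \tag{4}$$

**Algorithm 3.1** (Yu and Li [16]).

*Step 0.* Fix $w_0\in\mathbb R^{3n}$ and $\eta,c\in(0,1)$. Put $k=0$.

*Step 1.* Stop if $g_k=0$. This includes the case $\Phi(w_k)=0$.

*Step 2.* Pick $H_k\in\partial_C\Phi(w_k)$. If $H_k$ is nonsingular, put $\mu_k=0$. Otherwise pick a shift $\mu_k>0$ that makes $H_k+\mu_kI$ nonsingular. Put $M_k=\|(H_k+\mu_kI)^{-1}\|$ and $\Delta=M_k\|\Phi(w_k)\|$.

*Step 3.* Let $d$ minimize $Q_k$ subject to $\|d\|\leqslant\Delta$. If $\mathrm{Ared}(d)\geqslant\eta\,\mathrm{Pred}(d)$, put $w_{k+1}=w_k+d$, increase $k$ by one and return to Step 1. Otherwise replace $\Delta$ by $c\Delta$ and repeat Step 3.

We call each pair $(\Delta,d)$ arising in Step 3 a *trial*. Every trial has $\mathrm{Pred}(d)>0$, because $\Delta>0$ and $\nabla Q_k(0)=g_k\neq0$. The index $k$ counts accepted steps, so $H_k$ and $\mu_k$ are common to all trials at $w_k$.

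As in [16, Lemma 3.2], assume in this section that $\mu_k\leqslant\mu$ for all $k$ and some constant $\mu$. Put

$$K=\max\Big\{(B+\mu)^2,\ \frac{L}{c^2(1-\eta)}\Big\}.$$

**Lemma 3.1.** *Every trial $(\Delta,d)$ at $w_k$ satisfies*

$$\|g_k\|^2\leqslant 2K\,\mathrm{Pred}(d)\leqslant K^2\Delta^2. \tag{5}$$

Proof. For the first trial, $Q_k\geqslant0$ and $M_k\geqslant1/\|H_k+\mu_kI\|\geqslant1/(B+\mu)$ give

$$2\,\mathrm{Pred}(d)\leqslant\|\Phi(w_k)\|^2\leqslant(B+\mu)^2\Delta^2.$$

Any other trial follows a rejected trial $(\Delta/c,d')$, in which $Q_k$ was minimized over a larger ball. By (4),

$$(1-\eta)\,\mathrm{Pred}(d)\leqslant(1-\eta)\,\mathrm{Pred}(d')<\mathrm{Pred}(d')-\mathrm{Ared}(d')\leqslant\frac{L\Delta^2}{2c^2}.$$

This proves the right inequality in (5). We may therefore write $\mathrm{Pred}(d)=\frac12Ks^2$ with $0<s\leqslant\Delta$. The step $-sg_k/\|g_k\|$ is then feasible, so (3) and $\|H_k\|^2\leqslant K$ give

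$$\frac12Ks^2=\mathrm{Pred}(d)\geqslant s\|g_k\|-\frac12Ks^2.$$

Thus $\|g_k\|\leqslant Ks$, which is the left inequality. □

**Theorem 3.1.** *Suppose that the shifts $\mu_k$ are bounded. Then each iteration of Algorithm 3.1 makes finitely many trials, and*

$$\sum_k\|\nabla\Psi(w_k)\|^2\leqslant\frac{2K}{\eta}\,\Psi(w_0). \tag{6}$$

*In particular, either the algorithm stops at a stationary point of $\Psi$, or $\nabla\Psi(w_k)\to0$ and every accumulation point $w^\star$ of $\{w_k\}$ satisfies $\nabla\Psi(w^\star)=0$.*

Proof. By (5), every trial at $w_k$ has $\Delta\geqslant\|g_k\|/K>0$, so the radius is reduced only finitely often. For the accepted trial, (5) gives

$$\Psi(w_k)-\Psi(w_{k+1})\geqslant\eta\,\mathrm{Pred}(d)\geqslant\frac{\eta}{2K}\|g_k\|^2.$$

Summing and using $\Psi\geqslant0$ proves (6). The last assertion follows from the continuity of $\nabla\Psi$. □

This contains [16, Theorem 3.1]. It also shows that $\|\nabla\Psi(w_k)\|>\varepsilon$ for at most $2K\Psi(w_0)/(\eta\varepsilon^2)$ indices $k$, whether or not the iterates are bounded. Bounds of this order are known for smooth trust region methods [4] and for the Levenberg–Marquardt method applied to nonsmooth equations [15].

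## 4. Local convergence rate

For completeness we also prove [16, Theorem 4.1], with a quadratic rate in place of a superlinear one. The proof is the standard semismooth Newton argument [12], [8], [9], and we claim no novelty for it. Recall that the generalized Jacobian $\partial\Phi(w)$ is the convex hull of the limits of Jacobians of $\Phi$ at points tending to $w$. The nonsingularity hypothesis below is called BD-regularity in [16].

**Theorem 4.1.** *Let an infinite sequence $\{w_k\}$ generated by Algorithm 3.1 have an accumulation point $w^\star$ such that $\Phi(w^\star)=0$ and every matrix in $\partial\Phi(w^\star)$ is nonsingular. Then $\{w_k\}$ converges to $w^\star$ Q-quadratically.*

Proof. The non-affine components of $\Phi$ depend on disjoint groups of variables, so the limits of their gradients can be chosen independently. Hence $\partial\Phi=\partial_C\Phi$. This map is bounded and has a closed graph. Consequently there is a constant $\beta$ such that, for $w$ near $w^\star$, every $H\in\partial_C\Phi(w)$ is nonsingular with $\|H^{-1}\|\leqslant\beta$. There is also a constant $C$ such that, for $w$ near $w^\star$ and every such $H$,

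$$\|\Phi(w)-H(w-w^\star)\|\leqslant C\|w-w^\star\|^2. \tag{7}$$

For a component that is smooth near $w^\star$, this is Taylor's formula. Any other component is positively homogeneous of degree one in variables that vanish at $w^\star$, and its contribution to the left side is zero by Euler's identity.

Let $w_k$ lie in a small ball around $w^\star$, and put $e=w_k-w^\star$. The Newton step $d=-H_k^{-1}\Phi(w_k)$ satisfies $\|d\|\leqslant M_k\|\Phi(w_k)\|$ and is the only zero of $Q_k$. It is therefore the first trial step, and $\mathrm{Pred}(d)=\Psi(w_k)$. If the ball is small enough, (7) gives

$$\|e+d\|\leqslant\beta C\|e\|^2\leqslant\frac12\|e\|. \tag{8}$$

Thus $\|e\|\leqslant2\|d\|\leqslant2\beta\|\Phi(w_k)\|$. With $\ell$ a Lipschitz constant of $\Phi$, it follows that

$$\|\Phi(w_k+d)\|\leqslant\ell\|e+d\|\leqslant2\ell\beta^2C\|e\|\,\|\Phi(w_k)\|.$$

After shrinking the ball once more, we have $\Psi(w_k+d)\leqslant(1-\eta)\Psi(w_k)$, so $d$ is accepted. Some iterate enters this ball. By (8), all later iterates stay in it and converge quadratically. □

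## 5. Examples

The bound on the shifts is used in the proof of [16, Theorem 3.1] but is not repeated in its statement. Also, the algorithm in [16] returns to its Step 2 after a rejection, which could be read as allowing a new shift at every trial. We show that the theorem fails both without the bound and with unrestricted new choices.

Take $n=1$, $M=N=0$, $A=1$ and $h=0$. At $w=(1,0,z)$ with $1\leqslant z\leqslant2$, we have $\Phi(w)=(0,-z,0)^T\neq0$, $\nabla\Psi(w)=(0,0,z)^T\ne0$, and

$$H=\begin{pmatrix}0&1&0\\0&0&-1\\0&0&0\end{pmatrix},\qquad Q(d)=\frac12\big(d_2^2+(z+d_3)^2\big).$$

For $\Delta<1$ the trial step is $(0,0,-\Delta)$, and it is accepted because $\mathrm{Ared}=\mathrm{Pred}$. The function $\nu\mapsto\|(H+\nu I)^{-1}\|$ is continuous on $(0,\infty)$, tends to $\infty$ as $\nu\to0$, and tends to $0$ as $\nu\to\infty$. In both examples $w_0=(1,0,2)$.

**Example 5.1** (unbounded shifts). Choose $\mu_k$ so that the first radius at $w_k$ is $2^{-k-1}$. Then $w_k=(1,0,1+2^{-k})$, and the limit $(1,0,1)$ is neither a zero of $\Phi$ nor a stationary point of $\Psi$.

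**Example 5.2** (bounded shifts, chosen afresh at each trial). Let the radius after $p$ rejections be $c^p\|(H+\nu_pI)^{-1}\|z$, where $\nu_p\in(0,1]$ may depend on $p$. For $\Delta\geqslant4$, the step $(-3,0,-z)$ solves the subproblem. It is rejected, since $\Psi(-2,0,0)=8>\Psi(w)$. Small shifts keep $\Delta\geqslant4$ for as many trials as we wish. After sufficiently many of them, the shift $\nu_p=1$ gives an accepted step of length at most $2^{-k-1}$. The iterates then converge to a point $(1,0,z)$ with $z\geqslant1$, and the conclusion fails again.

**Remark 5.1.** New choices of $H_k$ and $\mu_k\leqslant\mu$ are harmless if the values of $M_k$ used at any one iterate differ by at most a fixed factor $\theta\geqslant1$. Indeed, the inequality $2\,\mathrm{Pred}\leqslant K\Delta^2$ holds for the first trial as before, and for each rejected trial directly by (4). The last step of the proof of Lemma 3.1 gives $\Delta\geqslant\|g_k\|/K$ for these trials. Hence every trial has $\Delta\geqslant t\|g_k\|$, where $t=c/(\theta K)$. The radius after $p$ rejections is at most $\theta c^p$ times the first one, so the iteration ends. Comparison with the step $-tg_k$ gives $\mathrm{Pred}\geqslant\frac12t\|g_k\|^2$. Thus Theorem 3.1 holds with $\theta K/c$ in place of $K$.

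## 6. Conclusion

For bounded shifts, global convergence of the method of Yu and Li follows from the single estimate (5), which also gives square summability of the gradients. The argument uses the exact solution of the subproblems, as the algorithm prescribes, and the global constants of Lemma 2.1, which exist for every XLCP of the form considered here. For nonlinear complementarity problems such constants would require additional hypotheses.
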